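# NECESSARY AND SUFFICIENT CONDITIONS FOR ESTIMATING A BOUNDED COUNTING PROCESS INTENSITY UNDER COVARIATE FEEDBACK

Claude

*Autonomous unpublished manuscript*

We consider a counting process with intensity $f(X_t)$. Here $f$ belongs to an arbitrary class of $[0,1]$-valued functions on a countable set, and the step process $X$ may react to the past in any unknown way. We show that the intensity can be estimated consistently in Hellinger distance, uniformly in $f$ and in the covariate mechanism, if and only if a deterministic two-player mistake bound is finite at every scale. Up to a constant change of scale and factors polynomial in the accuracy, this number is the observation time required. Consequently, any uniformly consistent estimator can be replaced by one satisfying an oracle inequality with exponentially small failure probability. For convex symmetric models, the mistake bound is equivalent to a Littlestone dimension with margin. For bounded convex symmetric perturbations of a constant intensity, and countably many covariate paths, we also characterize up to constants the radii at which an exponential inequality is attainable. There are convex models for which maximum likelihood needs an exponentially longer observation time than our estimator.

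*Key words and phrases.* Adaptive design, counting process, entropy, exponential inequality, Hellinger process, minimum distance estimator, mistake bound.

## 1. Introduction

For independent observations, the work of Le Cam (1973) and Birgé (1983) relates the accuracy of estimation to the metric structure of the model. Van de Geer (1995) obtained a bound of this kind for counting processes, with no stationarity or mixing. She measured the error by the random Hellinger process, and proved an exponential inequality for the maximum likelihood estimator when the model is covered by few *predictable* brackets. For related upper bounds based on tests, see Baraud (2011).

Predictable covers have since been studied in depth. They characterize uniform martingale laws of large numbers and govern sequential prediction [Rakhlin, Sridharan and Tewari (2015), Block, Dagan and Rakhlin (2021), Jia, Polyanskiy and Rakhlin (2025)]. An estimator, however, need not be predictable: it may use the whole record. This is the distinction between online and offline estimation in Foster, Han, Qian and Rakhlin (2024). Lower bounds for prediction therefore do not tell us which models can be estimated. Lattimore (2023) proved lower bounds under adaptive covariates for linear and kernel regression. We know of no condition that is both necessary and sufficient for general models.

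We give such a condition for bounded intensities on a countable covariate space. It does not ask for a predictable approximation of $f$. It asks for a predictable way to *compare* any two candidates $f$ and $g$. A test function used under the hypothesis $f$ may depend on $f$, and one used under $g$ may depend on $g$. This leads to a game in which two players, each knowing one of the functions, try to agree on the sign of $f-g$. The game involves no probability. Its mistake bound determines the observation time, up to factors that depend only on the accuracy and a constant change of scale.

Several known ideas enter the proofs. The estimator descends from the minimum distance method of Yatracos (1985). Guessing the times at which a learner errs is a device of Ben-David, Pál and Shalev-Shwartz (2009), and random covers appear in Alon et al. (2021a). For necessity we use a sequential form of the duality between common priors and mutually acceptable bets [Morris (1994), Samet (1998)]. Linear programming duality is also used by Zhou, Rong and Lin (2026), whose target is the sampling mechanism itself. The bets supplied by duality are unbounded and depend on all the data. Our main step is to show that they can be truncated and need to be updated only a bounded number of times.

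Section 2 defines the game and states the characterization. Sections 3 and 4 treat sufficiency and necessity. Section 5 concerns convex symmetric models, Section 6 gives examples and Section 7 lists what remains open. Theorems 3.1 and 5.3 are proved in the Appendix.

## 2. The comparison number

Let $\mathscr X$ be a countable set and $\mathscr F$ a nonempty class of functions $\mathscr X\to[0,1]$. A *covariate process* is an adapted $\mathscr X$-valued process on $(0,T]$ whose paths are left-continuous with finitely many steps. It is thus predictable. A *design for $f$* is a filtered probability space carrying a covariate process $X$ and a counting process $N$ with intensity $f(X_t)$. Nothing else is assumed about the law of $X$, which may differ from one $f$ to another.

An estimator $\hat a=\{\hat a_t\}$ is a measurable function of the paths of $X$ and $N$. It is not told the design. Write

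$$\|a-\tilde a\|_1=\int_0^T|a-\tilde a|\,dt,\qquad h^2(a,\tilde a)=\tfrac12\int_0^T(\sqrt a-\sqrt{\tilde a})^2\,dt .$$

In these expressions, $f$ stands for the process $f(X_t)$. For $[0,1]$-valued processes,

$$2h^2(a,\tilde a)\le\|a-\tilde a\|_1\le\sqrt{8T}\,h(a,\tilde a).\tag{2.1}$$

The minimax risk and the observation time needed for accuracy $\delta$ are

$$R(T)=\inf_{\hat a}\sup\mathbb E\|\hat a-f\|_1,\qquad T_*(\delta)=\inf\{T\ge1:R(T)\le\delta T\},$$

where the supremum is over all $f\in\mathscr F$ and all designs for $f$.

Consider now two players, who know $f$ and $g$, respectively. A point $x$ is shown, and they announce numbers $p,q\in[-1,1]$. They *succeed at level $\delta$* if

$$p\le q+\delta\quad\text{and}\quad p f(x)-q g(x)\ge|f(x)-g(x)|-\delta,\tag{2.2}$$

and otherwise they *fail*. The choice $p=q=\operatorname{sign}(f(x)-g(x))$ always succeeds, but neither player knows this sign. After a failure, a referee who knows both functions adds $x$ and one bit of advice to a public record.

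**Definition 2.1 (Comparison number).** A *record* is a finite sequence $r$ of elements of $\mathscr X\times\{0,1\}$. A *strategy* consists of maps

$$p(f,r,x)\in[-1,1],\qquad q(g,r,x)\in[-1,1],\qquad y(f,g,r,x)\in\{0,1\}.$$

Given $f,g\in\mathscr F$ and points $x_1,\dots,x_k$, let $r_0$ be empty and let $r_i$ be $r_{i-1}$ followed by $(x_i,y(f,g,r_{i-1},x_i))$. The points form a *run* if, for each $i$, the announcements $p(f,r_{i-1},x_i)$ and $q(g,r_{i-1},x_i)$ fail at $x_i$ at level $\delta$. The *comparison number* $D(\delta)$ is the smallest $d\le\infty$ such that, for some strategy, no pair $f,g$ has a run longer than $d$.

**Theorem 2.2.** *For every class $\mathscr F$ as above and $0<\delta\le1/4$,*

$$T_*(\delta)\ge\frac{\delta}{3}D(4\delta),\qquad T_*(18\delta)\le\frac{D(\delta)+1}{\delta^2}\log\frac{28}{\delta}.\tag{2.3}$$

*Moreover, there are estimators with $T^{-1}\sup\mathbb E h^2(\hat a,f)\to0$ as $T\to\infty$ if and only if $D(\delta)<\infty$ for all $\delta>0$.*

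The theorem follows from (2.1) and Theorems 3.1 and 4.3 below.

## 3. An exponential inequality for a minimum distance estimator

Fix $0<\delta\le1$ with $D(\delta)<\infty$, and a strategy attaining $D(\delta)$. Put $d=D(\delta)+1$. The statistician has no referee, so we guess the record at random.

Let $\nu$ be the law of $\gamma=(s_1,\dots,s_d,y_1,\dots,y_d)$, where $s_1<\dots<s_d$ is an ordered uniform sample from $(0,5T]$ and the $y_i$ are independent fair bits. Define the stopping times

$$\tau(s)=\inf\{t\le T:t+N_t\ge s\},\qquad \tau_i=\tau(s_i),$$

with $\inf\varnothing=\infty$. Let $r_t^\gamma$ consist of the pairs $(X_{\tau_i},y_i)$ with $\tau_i<t$. Set

$$U^\gamma(f)=\int_0^Tp(f,r_t^\gamma,X_t)\,\bigl(f(X_t)\,dt-dN_t\bigr),$$

$$W^\gamma(f)=\int_0^Tq(f,r_t^\gamma,X_t)\,\bigl(dN_t-f(X_t)\,dt\bigr).$$

The integrands are predictable. Our criterion is

$$J(f)=\log\int\bigl(e^{\delta U^\gamma(f)}+e^{\delta W^\gamma(f)}\bigr)\,\nu(d\gamma).$$

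Let $\mathscr F_0$ be a countable subset of $\mathscr F$ that is dense for pointwise convergence. Let $\hat f$ be its first element with $J(\hat f)\le\inf_{\mathscr F_0}J+\delta^2T$.

**Theorem 3.1.** *Suppose that $\delta^2T\ge(D(\delta)+1)\log(28/\delta)$. Let $X$ be any covariate process, and let $N$ have any predictable intensity $a$ with values in $[0,1]$. Then for each $f\in\mathscr F$,*

$$\mathbb P\bigl(\|\hat f-a\|_1>3\|f-a\|_1+17\delta T\bigr)\le3\exp(-\delta^2T).\tag{3.1}$$

The model need not be correct here. If it is, we take $a=f(X)$ and use $3e^{-\delta^2T}\le\delta$ to get $R(T)\le18\delta T$. This holds for every $T$ allowed in the theorem, and gives the upper bound and the sufficiency in Theorem 2.2.

## 4. Necessity

We first describe data that have two explanations. Let $\pi$ be a finitely supported law of a triple $(f,g,r)$, where $f,g\in\mathscr F$ and $r=((x_i,y_i))_{i\le|r|}$ is a record of random length. Write $r_i$ for its first $i$ entries. We call $\pi$ *ambiguous* if, for each $i$,

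$$\begin{aligned}
\pi(y_i=1\mid f,\ |r|\ge i,\ r_{i-1},\ x_i)&=f(x_i)/2,\\
\pi(y_i=1\mid g,\ |r|\ge i,\ r_{i-1},\ x_i)&=g(x_i)/2.
\end{aligned}\tag{4.1}$$

**Lemma 4.1.** *Let $0<\eta\le1/2$, and suppose that some estimator has $\mathbb E\|\hat a-f\|_1\le\eta T$ for all $f\in\mathscr F$ and all designs. Then every ambiguous law satisfies*

$$\mathbb E_\pi\sum_{i\le|r|}\bigl(|f(x_i)-g(x_i)|-2\eta\bigr)\le4T.\tag{4.2}$$

**Proof.** Let $t_1<t_2<\cdots$ be the points of an independent Poisson process of rate 2. Put $t_0=0$ and $\zeta=t_{|r|}$. Continue the record indefinitely, using a fixed point $x_*$ and bits that are independent Bernoulli$(f(x_*)/2)$ given $(f,g,r)$. Let $X_t=x_i$ on $(t_{i-1},t_i]$, and let $N$ jump at $t_i$ when $y_i=1$.

Take the filtration that reveals $f$ at time zero and, at time $t_i$, reveals $r_i$, $x_{i+1}$ and whether $|r|>i$. Then $\zeta$ is a stopping time. By (4.1), $N$ has intensity $f(X_t)$.

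For $k\ge0$, apply the estimator to the window $I_k=(kT,(k+1)T]$ and call the result $\hat a^k$. Conditionally on $f$ and on $\{\zeta>kT\}$, the shifted processes form a design for $f$. Hence

$$\mathbb E\Bigl[1\{\zeta>(k+1)T\}\int_{I_k}|\hat a^k-f(X)|\,dt\Bigr]\le\eta T\,\mathbb P(\zeta>kT).$$

On $\{\zeta>(k+1)T\}$, the estimate $\hat a^k$ does not involve the continuation of the record. We may therefore continue it according to $g$ instead, and obtain the same inequality for $g$. By the triangle inequality,

$$\mathbb E\Bigl[1\{\zeta>(k+1)T\}\int_{I_k}\bigl(|f-g|(X)-2\eta\bigr)dt\Bigr]\le2\eta T\,\mathbb P(\zeta\in I_k).$$

Sum over $k$. The window containing $\zeta$ contributes at most $T$, so

$$\mathbb E\int_0^\zeta\bigl(|f-g|(X)-2\eta\bigr)dt\le T+2\eta T\le2T.$$

The spacings $t_i-t_{i-1}$ have mean $1/2$ and are independent of $(f,g,r)$. The left side is thus half of the left side of (4.2). □

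The next lemma allows us to truncate the dual variables.

**Lemma 4.2.** *Let $u,v\in[0,1]$, $\delta\ge0$ and $P,Q\in\mathbb R$. Suppose that*

$$P(u-z)-Q(v-z)\ge|u-v|-\delta\qquad\text{for all }z\in[0,2].\tag{4.3}$$

*Let $p,q$ be the points of $[-1,1]$ nearest to $P,Q$. Then $p\le q+\delta$ and $pu-qv\ge|u-v|-\delta$.*

**Proof.** We first show that (4.3) holds with $p,q$ in place of $P,Q$. Replacing $(u,v,P,Q)$ by $(v,u,-Q,-P)$ if needed, we may assume that $\Delta=u-v\ge0$.

At $z=v$ we have $P\Delta\ge\Delta-\delta$, so $p\Delta\ge\min(P,1)\Delta\ge\Delta-\delta$. Likewise, $z=u$ gives $q\Delta\ge\Delta-\delta$. By linearity in $z$, this settles $v\le z\le u$.

For $z<v$, write

$$p(u-z)-q(v-z)=p\Delta+(p-q)(v-z).$$

If $p\ge q$, we are done. If $p<q$, then $p\ge P$ and $p-q\ge P-Q$, so the expression is at least the left side of (4.3). For $z>u$, the expression equals $q\Delta+(q-p)(z-u)$, and the same argument applies.

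Return to the original $u,v$. The case $z=0$ is the second assertion. The case $z=2$ gives

$$(p-q)(2-v)\le\delta+p(u-v)-|u-v|\le\delta,$$

which implies the first. □

**Theorem 4.3.** *Under the assumption of Lemma 4.1, $D(3\eta)\le4T/\eta$.*

**Proof.** Put $n=\lfloor4T/\eta\rfloor+1$. Restrict first to finite subsets of $\mathscr F$ and $\mathscr X$, and to records of length at most $n$.

Maximizing the left side of (4.2) over ambiguous laws is then a finite linear program. Indeed, the first line of (4.1) says that $f(x_i)-2y_i$ has integral zero on each event fixing $(f,r_{i-1},x_i)$, and the second line is analogous. The program is feasible, since the record may be empty. By Lemma 4.1, its value is at most $4T$.

Duality gives real multipliers $P(f,r,x)$ and $Q(g,r,x)$ such that, for **every** $f$, $g$ and record $r$ under consideration,

$$\sum_{i\le|r|}S(f,g,r_{i-1},x_i,y_i)\le4T,\tag{4.4}$$

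where

$$S(f,g,r,x,y)=|f(x)-g(x)|-2\eta-P(f,r,x)\bigl(f(x)-2y\bigr)+Q(g,r,x)\bigl(g(x)-2y\bigr).$$

Let the players announce the truncations of $P$ and $Q$ to $[-1,1]$. Let the referee choose a bit $y$ that maximizes $S$.

If this maximum is at most $\eta$, then (4.3) holds with $u=f(x)$, $v=g(x)$ and $\delta=3\eta$ at $z=0$ and $z=2$, and hence on $[0,2]$. By Lemma 4.2, the players then succeed at level $3\eta$. Each failure therefore adds more than $\eta$ to the sum in (4.4), and there is no run of length $n$.

Finally, the set of all strategies for $\mathscr F$ and $\mathscr X$ is compact in the product topology. For given $(f,g,x_1,\dots,x_n)$, the strategies for which these points do not form a run constitute a closed set, because the inequalities (2.2) are not strict. We have shown that any finitely many of these sets intersect. So all of them do. □

Taking $\eta=4\delta/3$ gives the lower bound in (2.3), and completes the proof of Theorem 2.2. The two directions combine into a statement that does not mention the game.

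**Corollary 4.4.** *Suppose that $R(T_0)\le\delta T_0$ for some $T_0\ge1$ and $0<\delta\le1/4$. Then for every $T\ge T_0\delta^{-3}\log(7/\delta)$ there is an estimator $\hat f\in\mathscr F$ such that*

$$\mathbb P\bigl(\|\hat f-a\|_1>3\|f-a\|_1+68\delta T\bigr)\le3\exp(-16\delta^2T)$$

*for every covariate process, every predictable $[0,1]$-valued intensity $a$ and every $f\in\mathscr F$.*

**Proof.** By (2.3), $D(4\delta)+1\le4T_0/\delta$. Apply Theorem 3.1 at level $4\delta$. □

## 5. Convex symmetric models

For a sign sequence $\varepsilon$, write $\varepsilon^k=(\varepsilon_1,\dots,\varepsilon_k)$. Let $\mathscr G$ be a class of real functions on $\mathscr X$. Its *margin dimension* $\ell(\mathscr G,\delta)$ is the supremum of the $n$ for which there are points $x_u$, indexed by the sign sequences $u$ of length less than $n$, with the following property: for each $\varepsilon\in\{\pm1\}^n$, some $g\in\mathscr G$ satisfies

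$$\varepsilon_k\,g(x_{\varepsilon^{k-1}})>\delta,\qquad k=1,\dots,n.$$

The empty class has dimension $-1$. This is the dimension of Littlestone (1988) for a class of partially defined signs [Alon et al. (2021b)]. Unlike in sequential fat shattering, the margin is always measured from zero.

**Lemma 5.1.** *For every $\mathscr F$ and every $f_0\in\mathscr F$,*

$$\tfrac15\,\ell(\mathscr F-f_0,2\delta)\le D(\delta)\le\ell(\mathscr F-\mathscr F,\delta/2).\tag{5.1}$$

**Proof.** For the upper bound, both players use Littlestone's algorithm. They keep a set $V$, initially $\mathscr F-\mathscr F$, and announce the sign $\sigma$ for which $V_\sigma=\{v\in V:\sigma v(x)>\delta/2\}$ has the larger dimension. A failure means that $f-g\in V_{-\sigma}$, and $V$ is then replaced by this set. The dimension drops, since otherwise $V_\sigma$ and $V_{-\sigma}$ would together give a deeper tree for $V$.

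For the lower bound, note that (2.2) implies $q(f-g)\ge|f-g|-2\delta$ at $x$. Take a tree of depth $n$ for $\mathscr F-f_0$ with margin $2\delta$. Give the second player $f_0$, and give the first the function belonging to a path $\varepsilon$.

Walk down this path. At each step, guess $\varepsilon_k=+1$ if $q>0$ and $\varepsilon_k=-1$ otherwise. Every wrong guess is a failure, and we enter only these failures in the record. There are at most $D=D(\delta)$ of them, and their positions and advice bits determine $\varepsilon$. Thus

$$2^n\le\sum_{j\le D}\binom nj2^j\le8^D(5/4)^n,$$

which gives $D\ge n/5$. □

**Corollary 5.2.** *Let $\mathscr G=-\mathscr G$ be convex, and let $\mathscr F=\{\psi\circ g:g\in\mathscr G\}$ be $[0,1]$-valued. If the difference quotients of $\psi$ lie in $[1/K,K]$, then*

$$\tfrac15\,\ell(\mathscr G,2K\delta)\le D(\delta)\le\ell\bigl(\mathscr G,\delta/(4K)\bigr).$$

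**Proof.** Take $f_0=\psi(0)$ in (5.1), and use $\mathscr G-\mathscr G=2\mathscr G$. □

For the additive link we can remove the powers of $\delta$, provided we ask for an exponential inequality of the type in van de Geer (1995, Theorem 4.3). Change the unit of time so that the intensities are

$$1+g(X_t),\qquad g\in\mathscr G,\quad \mathscr G=-\mathscr G\text{ convex},\quad |g|\le1/2.\tag{5.2}$$

Let $\mathscr S$ be any countable set of covariate paths. In the rest of this section we admit only designs with $X\in\mathscr S$. Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L_2(0,T]$, so that

$$\|g-\tilde g\|^2/12\le h^2(1+g,1+\tilde g)\le\|g-\tilde g\|^2/4 .$$

For $x\in\mathscr S$, write $g(x)$ for $t\mapsto g(x_t)$, and $\mathbb P_{x,g}$ for the Poisson law with intensity $1+g(x)$. A *rule* is a function $m_t(x,N)$ that is predictable in $N$ for each $x$ and depends on $x$ only through its restriction to $(0,t]$.

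We compare three properties, which concern estimation, weak prediction and test functions.

- $\mathrm E(b,\kappa)$: Some estimator satisfies $\mathbb P(\|\hat g-g(X)\|\ge b)\le e^{-\kappa b^2}$ for all $g\in\mathscr G$ and all designs.
- $\mathrm W(b,\kappa)$: Some rule $m$ with $|m|\le1/2$ satisfies $\mathbb E_{x,g}\|g(x)-m\|^2\le(1-\kappa)b^2$ whenever $\|g(x)\|=b$.
- $\mathrm I(b,\kappa)$: There are a probability $\nu$ and a measurable family of rules $\phi^\gamma(x)$, not depending on $N$, with $|\phi^\gamma|\le1/2$ and $\|\phi^\gamma\|\le2b$, such that
$$\nu\{\gamma:\langle\phi^\gamma(x),g(x)\rangle\ge\kappa b^2\}\ge e^{-2b^2}\quad\text{whenever }\|g(x)\|=b.$$

**Theorem 5.3.** *In the model (5.2), let $0<\kappa\le1$ and $\kappa b^2\ge2$. Then*

$$\begin{aligned}
\mathrm E(b,\kappa)&\ \Rightarrow\ \mathrm W(2b,\kappa/8),\\
\mathrm W(b,\kappa)&\ \Rightarrow\ \mathrm I(b,\kappa/4),\\
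\mathrm I(b,\kappa)&\ \Rightarrow\ \mathrm E\bigl(17b/\kappa,(\kappa/17)^2\bigr).
\end{aligned}$$

For $\kappa$ bounded away from zero, the three properties are thus equivalent up to constants. Property I is an entropy condition in which the predictable processes need only be correlated with $g$. Property W asks only for a fixed relative improvement on the predictor $m=0$.

## 6. Examples

We consider five models. Cases (iii) and (iv) show that neither bound in (5.1) can replace $D$ in Theorem 2.2.

**Case (i).** $\mathscr F$ is totally ordered pointwise. Then $R(T)=O(\sqrt{T\log T})$.

**Case (ii).** $\mathscr F$ consists of the increasing $[0,1]$-valued functions of a rational covariate. Then $R(T)\ge T/16$ for all $T\ge1$.

**Case (iii).** $\mathscr F$ consists of the functions $\frac14+\frac12 1\{x^{(j)}>\theta\}$, $j=1,2$, $\theta\in[0,1]$, on $\mathbb Q^2$. The lower bound in (5.1) vanishes, but $R(T)\ge T/6$.

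**Case (iv).** For each $n$ there is a model with $\ell(\mathscr F-\mathscr F,1/4)\ge n$ and $D(\delta)\le\lceil\log_2(2n+2)\rceil$ for all $\delta$.

**Case (v).** For each $n\ge2$ there is a model (5.2) in which any fixed accuracy is attained in time $O(\log n)$, while maximum likelihood has $h^2\ge cT$ with probability at least $1/2$, under some design, for each integer $T\in[C,n]$. Here $c,C>0$ are absolute constants.

*Case (i).* No difference $f-g$ takes both signs, so $D(\delta)\le1$ by (5.1). Apply Theorem 3.1 with $\delta^2$ of order $T^{-1}\log T$. This covers a change point in one covariate between two known levels, a class of infinite Littlestone dimension.

*Case (ii).* The class contains $f_0=1/2$ and the indicators $1\{x>\theta\}$. Bisection gives $\ell(\mathscr F-f_0,2\delta)=\infty$ for $\delta<1/4$, and (2.3) applies. The same holds for the unimodal functions and for those of variation at most 1. The mechanism is that of the feedback code of Horstein (1963). By contrast, for hazards with these shapes as functions of *time*, van de Geer (1995, Section 5) obtains the rate $n^{-1/3}$.

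*Case (iii).* At each point, $f-f_0$ can take only one nonzero sign, so $\ell(\mathscr F-f_0,2\delta)=0$.

Draw $(u_i,v_i)$, $i\le n$, independently and uniformly from $(\frac14,\frac34)$, $(\frac34,\frac34)$ and $(\frac34,\frac14)$. In these three cases, let $y_i=1$ with probability $\frac18$, $\frac58$ and $\frac18$, respectively. Then $\mathbb P(y_i=1\mid u_i)=u_i/2$, and likewise for $v_i$.

Let $x_i^{(1)}$ bisect the interval of change points compatible with $u_1,\dots,u_{i-1}$. Let $f$ depend on the first coordinate and change at the midpoint of the final interval, so that $f(x_i)=u_i$. Define $x_i^{(2)}$ and $g$ from the $v_i$ in the same way. Independence of the rounds gives (4.1). Under the assumption of Lemma 4.1, we get $n(\frac13-2\eta)\le4T$ for all $n$, so $\eta\ge1/6$.

*Case (iv).* Let $\mathscr X$ be the set of sign sequences of length less than $n$. For $\varepsilon\in\{\pm1\}^n$ and $\sigma=\pm1$, put $f_{\varepsilon,\sigma}(\varepsilon^{k-1})=\frac12+\frac14\sigma\varepsilon_k$ for $k\le n$, and put $f_{\varepsilon,\sigma}=0$ elsewhere. The differences $f_{\varepsilon,+}-f_{\varepsilon,-}$ give a tree of depth $n$.

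For the pair $f_{\varepsilon,\sigma}$, $f_{\varepsilon',\sigma'}$, the referee uses the first $\lceil\log_2(2n+2)\rceil$ failures to transmit $\sigma\sigma'$ and the length $s$ of the longest common prefix of $\varepsilon$ and $\varepsilon'$. Each player then knows both functions on the common prefixes, and announces the correct sign there. If $s<n$, each also knows $\varepsilon^{s+1}$ and $(\varepsilon')^{s+1}$. They announce $+1$ on extensions of the former and $-1$ on extensions of the latter. Elsewhere they announce 0. No further failure occurs.

*Case (v).* Keep the same $\mathscr X$. For a signed measure $\lambda$ on $\{\pm1\}^n$ of total variation at most 1, let $\lambda(u)$ be the mass of the extensions of $u$. Let $\mathscr G$ consist of the functions

$$g_\lambda(u)=\tfrac12\lambda(u,+1)+\tfrac14\lambda(u,-1).$$

We first bound $\ell=\ell(\mathscr G,\delta)$ for $\delta\le1/2$. Call $u$ *exceptional* if both of its children have $|\lambda|$-mass above $\delta/2$. There are fewer than $2/\delta$ such points, since they are the branch points of a tree with fewer than $2/\delta$ leaves. At any other point, $|g_\lambda(u)|>\delta$ implies that $|\lambda(u)|>\delta$ and that the two numbers have the same sign.

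Call $u$ *heavy* if $|\lambda(u)|>\delta$. Mark a heavy point if it has no heavy proper prefix, or if its sign differs from that of the longest one. Remove from the extensions of a marked point those of the next marked points below it. These have the opposite sign, so the remaining set has mass above $\delta$ in absolute value. The remaining sets are disjoint, so fewer than $1/\delta$ points are marked.

The marked and exceptional points, with their signs, determine the sign of $g_\lambda$ wherever $|g_\lambda|>\delta$. Along a path of a margin tree, such a point matters only from the first round in which it is a prefix of the point shown. Specify that round, its length, its sign and its kind. These data determine the path inductively. Hence

$$2^\ell\le(4\ell n+1)^{3/\delta},\qquad\text{so that}\qquad \ell\le C\delta^{-1}\log(n/\delta).$$

After a change of time unit, Corollary 5.2 and Theorem 3.1 give the first claim.

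Now let the true function be $g=0$, and let $T\le n$ be an integer. Put $X_t=\varepsilon^{k-1}$ on $(k-1,k]$, where $\varepsilon_k=+1$ exactly when $N$ jumps in that interval. Write $\xi_k=N_k-N_{k-1}-1$. Let $w_k=\frac12$ if $\varepsilon_k=+1$ and $w_k=\frac14$ otherwise. With $g_k=g(\varepsilon^{k-1})$, the log-likelihood ratio is

$$L(g)=\sum_{k\le T}\bigl[(\xi_k+1)\log(1+g_k)-g_k\bigr]\le\|g\|\Bigl(\sum_{k\le T}\xi_k^2\Bigr)^{1/2}.$$

Let $\lambda$ put mass $1/3$ at an extension of $\varepsilon^T$. Then

$$L(g_\lambda)\ge\sum_{k\le T}\bigl[w_k\xi_k/3-(\xi_k+1)/72\bigr].$$

The summands are i.i.d. with mean $1/(12e)-1/72>0$. By the law of large numbers, every maximizer of $L$ has $\|g\|^2\ge cT$, with probability tending to one as $T\to\infty$, uniformly in $n\ge T$. This proves the second claim.

Finally, we apply Theorem 5.3 to the same model. Let $T=n$, and let $\mathscr S$ consist of the paths equal to $\varepsilon^{k-1}$ on $(k-1,k]$, for $\varepsilon\in\{\pm1\}^n$. The design just used is still admitted.

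On such a path, $\beta_k=\lambda(\varepsilon^k)$ is bounded by 1 and has variation at most 1. Also $\|g_\lambda-w\beta\|\le1/2$. If $\|g_\lambda\|=b\ge4$, then $\|\beta/4\|\le9b/8$ and

$$\langle\beta/4,g_\lambda\rangle\ge\tfrac12\|w\beta\|^2-\tfrac9{16}b\ge\tfrac{31}{128}b^2 .$$

The functions $\beta/4$ have a nonrandom $(b/8)$-net of log-cardinality at most $C\sqrt n/b$ [Birman and Solomjak (1967)]. The uniform law on its elements of norm at most $2b$ verifies $\mathrm I(b,1/10)$ for $b=C'n^{1/6}$. So an estimator has $h^2=O(n^{1/3})$ with probability at least $1-e^{-b^2}$, whereas for maximum likelihood $h^2$ is of order $n$.

## 7. Concluding remarks

The bounds in (2.3) differ by a constant change of scale and a factor of order $\delta^{-3}\log(1/\delta)$. They settle consistency and the dependence on the model, but not the exponent of the optimal rate. Theorem 5.3 has no such gap. However, it concerns exponential inequalities in the models (5.2), and we do not claim that it gives their minimax risk.

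Our risk is a supremum over unknown covariate mechanisms. A particular known mechanism may allow faster estimation.

Countability of $\mathscr X$ serves only to make the estimator measurable, and is not used in Section 4. We have not treated unbounded intensities or computation. In particular, the strategy in Theorem 4.3 is obtained by compactness.

## APPENDIX

We use the following standard consequence of the exponential supermartingale. If $\phi$ is bounded and predictable, and $\int_0^T(e^\phi-1-\phi)a\,dt\le c$ for a constant $c$, then

$$\mathbb E\exp\Bigl(\int_0^T\phi\,(dN-a\,dt)\Bigr)\le e^c.\tag{A.1}$$

**Proof of Theorem 3.1.** Fix paths of $X$ and $N$ with $N_T\le3T$, and fix $f,g\in\mathscr F$. Let $\mu=dt+dN$. This is the image under $\tau$ of Lebesgue measure on $(0,T+N_T]$. Let $B^\gamma$ be the set of times $t$ at which the announcements based on $r_t^\gamma$ fail at $X_t$. We claim that

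$$\nu\{\gamma:\mu(B^\gamma)\le2\delta T\}\ge(\delta/28)^d.\tag{A.2}$$

Put $\theta=\delta T/d\ge1$ and $s_0=\tau_0=0$. Suppose that the first $i-1$ pairs $(s_j,y_j)$ have been chosen, and let $r$ be the record formed by those with $\tau_j<\infty$. Let $E_i$ be the set of $s>s_{i-1}$ for which either

- $\tau(s)=\infty$, or
- $\tau_{i-1}<\tau(s)\le T$ and the announcements based on $r$ fail at $X_{\tau(s)}$.

Require $s_i$ to lie in the initial part of $E_i$ of Lebesgue measure $\theta$. If $\tau_i<\infty$, require $y_i$ to be the referee's bit.

These requirements imply $s_i\le T+N_T+i\theta\le5T$. The ordered sample has density $d!/(5T)^d$. So all the requirements hold with probability at least

$$d!\Bigl(\frac{\theta}{10T}\Bigr)^d\ge\Bigl(\frac{\delta}{10e}\Bigr)^d\ge\Bigl(\frac\delta{28}\Bigr)^d.$$

When they hold, the points $X_{\tau_i}$ with $\tau_i<\infty$ form a run. Since $d>D(\delta)$, we have $\tau_d=\infty$. The part of $B^\gamma$ in $(\tau_{i-1},\tau_i)$ has $\mu$-measure at most $\theta$, and the point $\tau_i$ has mass at most 1. Thus $\mu(B^\gamma)\le d(\theta+1)\le2\delta T$, which proves (A.2).

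For $\gamma$ in the set in (A.2), the inequalities (2.2) give

$$\begin{aligned}
U^\gamma(f)+W^\gamma(g)&=\int_0^T(pf-qg)\,dt-\int_0^T(p-q)\,dN\\
&\ge\|f-g\|_1-\delta(T+N_T)-3\mu(B^\gamma)\\
&\ge\|f-g\|_1-10\delta T.
\end{aligned}$$

By the Cauchy–Schwarz inequality,

$$\int e^{\delta(U^\gamma(f)+W^\gamma(g))/2}\,\nu(d\gamma)\le e^{(J(f)+J(g))/2}.$$

Combine these with (A.2) and $d\log(28/\delta)\le\delta^2T$. On $\{N_T\le3T\}$, simultaneously for all $f,g\in\mathscr F$,

$$\delta\|f-g\|_1\le J(f)+J(g)+12\delta^2T.\tag{A.3}$$

Now fix $f\in\mathscr F_0$. Replacing $f(X_t)\,dt$ by $a_t\,dt$ changes $U^\gamma(f)$ and $W^\gamma(f)$ by at most $\|f-a\|_1$. Since $e^z-1-z\le z^2$ for $|z|\le1$, (A.1) and Fubini's theorem give

$$\mathbb E\exp\bigl(J(f)-\delta\|f-a\|_1\bigr)\le2e^{\delta^2T}.$$

Also $\mathbb P(N_T>3T)\le e^{(e-4)T}\le e^{-\delta^2T}$. Therefore, outside an event of probability at most $3e^{-\delta^2T}$, both (A.3) and $J(f)\le\delta\|f-a\|_1+2\delta^2T$ hold. Taking $g=\hat f$, we find

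$$\|\hat f-f\|_1\le2\|f-a\|_1+17\delta T.$$

This proves (3.1) for $f\in\mathscr F_0$. The general case follows by pointwise approximation and Fatou's lemma. □

**Proof of Theorem 5.3.** Enumerate $\mathscr S$. For each $x\in\mathscr S$, the indicator that $X=x$ on $(0,t]$ is adapted and left-continuous. Evaluating a rule at the first path that agrees with $X$ on $(0,t]$ shows that $m_t(X,N)$ is predictable. The same device turns a family that meets the definition of a rule up to null sets into a rule. Let $\mathbb P_0$ be the unit Poisson law.

*First implication.* Let $\pi$ be a finitely supported law on the pairs $(x,g)$ with $\|g(x)\|=2b$. Draw $(X,g)$ from $\pi$, and then $N$ from $\mathbb P_{X,g}$. Call the joint law $\mathbb P$.

Let $m_t$ be the conditional mean of $g(X_t)$, given $X$ on $(0,t]$ and $N$ on $(0,t)$. Bayes' formula expresses it as a rule with $|m|\le1/2$. By the innovation theorem [Aalen (1978)], $N$ has intensity $1+m$ in the filtration generated by $(X,N)$. On this filtration, define

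$$\frac{d\mathbb Q}{d\mathbb P}=\exp\Bigl(-\int_0^T\log(1+m)\,dN+\int_0^Tm\,dt\Bigr).$$

By Girsanov's theorem [Brémaud (1981), Chapter VI], $N$ has intensity 1 under $\mathbb Q$. So $\mathbb Q$ is a design for $g=0$. The Kullback–Leibler divergence satisfies

$$K(\mathbb P,\mathbb Q)=\mathbb E\int_0^T\bigl[(1+m)\log(1+m)-m\bigr]dt\le\mathbb E\|m\|^2.$$

For $A=\{\|\hat g\|\ge b\}$, property $\mathrm E(b,\kappa)$ gives $\mathbb Q(A)\le e^{-\kappa b^2}$ and $\mathbb P(A)\ge1-e^{-2}$. Hence

$$K(\mathbb P,\mathbb Q)\ge\mathbb P(A)\log\frac1{\mathbb Q(A)}-\log2\ge\frac{\kappa b^2}2.$$

By orthogonality,

$$\mathbb E\|g(X)-m\|^2=4b^2-\mathbb E\|m\|^2\le(1-\kappa/8)4b^2.\tag{A.4}$$

The rules bounded by $1/2$ form a closed, bounded, convex subset of a weighted Hilbert sum of the spaces $L_2(\mathbb P_0\times dt)$, indexed by $\mathscr S$. This set is weakly compact. Each risk $\mathbb E_{x,g}\|g(x)-m\|^2$ is convex and norm continuous on it, and hence weakly lower semicontinuous. The minimax theorem of Fan (1953), applied to (A.4), gives a single rule that satisfies the bound for all pairs $(x,g)$. This is $\mathrm W(2b,\kappa/8)$.

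*Second implication.* Let $\nu=\mathbb P_0$, so that $\gamma$ is a simulated Poisson path. Let $\phi^\gamma(x)$ equal $m(x,\gamma)$ until $\int_0^tm^2$ reaches $4b^2$, and zero afterwards. For $\|g(x)\|=b$, let

$$A=\{\|g(x)-m\|^2\le(1-\kappa/2)b^2\}.$$

Markov's inequality gives $\mathbb P_{x,g}(A)\ge\kappa/2$. On $A$ we have $\|m\|<2b$ and $\langle m,g(x)\rangle\ge\kappa b^2/4$. The density $d\mathbb P_{x,g}/d\mathbb P_0$ has second moment $e^{b^2}$. So the Cauchy–Schwarz inequality yields

$$\mathbb P_0(A)\ge\tfrac14\kappa^2e^{-b^2}\ge b^{-4}e^{-b^2}\ge e^{-2b^2}.$$

*Third implication.* Attach an independent random sign to $\phi^\gamma$, and keep the notation $\nu$. Define the convex criterion

$$\Lambda(g)=\log\int\exp\Bigl(\int_0^T\phi^\gamma(X)\,\bigl[dN-(1+g(X))\,dt\bigr]\Bigr)\nu(d\gamma).$$

It is nonnegative, and Lipschitz for $\|\cdot\|$. We may therefore choose measurably $\hat g\in\mathscr G$ with $\Lambda(\hat g)\le\inf\Lambda+1$.

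Let $g$ be the true function. We have $e^z-1-z\le0.6z^2$ for $|z|\le1/2$, so (A.1) gives $\mathbb Ee^{\Lambda(g)}\le e^{4b^2}$. Thus $\Lambda(g)\le5b^2$ with probability at least $1-e^{-b^2}$. On this event, symmetry and the Cauchy–Schwarz inequality give

$$\int e^{\langle\phi^\gamma,\hat g-g\rangle/2}\,\nu(d\gamma)\le e^{(\Lambda(g)+\Lambda(\hat g))/2}\le e^{5b^2+1/2}.$$

Suppose that $\Delta=\|\hat g(X)-g(X)\|\ge2b$. Then $(b/\Delta)(\hat g-g)$ belongs to $\mathscr G$ and has norm $b$. By $\mathrm I(b,\kappa)$, the left side above is at least $\frac12\exp(\kappa b\Delta/2-2b^2)$. Since $b^2\ge2$, it follows that $\Delta\le16b/\kappa$. Hence $\mathbb P(\Delta\ge17b/\kappa)\le e^{-b^2}$. □
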